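# How Much of the Uncertainty Radius Can Be Certified in Robust Constrained Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Chen, Zhou and Huang (2025) solve robust constrained Markov decision processes (MDPs) up to an additive error proportional to the diameter $c$ of the uncertainty set. This error has the same order as the entire effect of the uncertainty. We ask whether it can be removed by certifying the returned stationary policy on a set that is smaller by a factor $K$, and we determine the best $K$ for their $p$-norm uncertainty sets. For $p=1$ and every fixed discount factor $\gamma$, the threshold is exactly $(1+\gamma)/(1-\gamma)$. Every smaller constant is NP-hard, even with one constraint, and linear programming attains the threshold for any fixed number of constraints. When the horizon $H=1/(1-\gamma)$ grows with the instance, the best factor has order $\min\{H,\sqrt{H\log(1/c)}\}$. For $p>1$ and fixed $\gamma$, it is $|\mathcal S|^{1-1/p}$, up to an arbitrarily small loss in the exponent. Rectified natural policy gradient updates attain no finite factor, even with two states and zero duality gap.

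## 1 Introduction

In robust constrained reinforcement learning (RL), a policy must meet its safety requirements under every transition kernel in an uncertainty set. Ma et al. (2025) showed that this problem can have a duality gap and proposed a primal method, Rectified Robust Policy Optimization (RRPO). Their Theorem 4.5 bounds its suboptimality and constraint violation after $T$ iterations by $\mathcal O(T^{-1/2})+\mathcal O(c)$, where $c$ is the total variation diameter of the uncertainty set. They point out that solving the nominal problem should give a residual of the same kind. Kitamura et al. (2026) later proved that deciding feasibility is NP-hard for general rectangular sets.

Neither result says how much robustness an efficient algorithm can deliver. A policy with violation $\mathcal O(c)$ may become unsafe under an arbitrarily small perturbation of the model. It would be more useful to have negligible violation on a definite fraction of the requested set. This leads to our first question.

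> ***Q1:** If some policy meets all requirements at radius $\beta$, for which $K$ is it intractable to find one that meets them at radius $\beta/K$?*

We prove lower bounds on $K$ in terms of the discount factor, the diameter and the number of states. They hold in the $p$-norm model used by Ma et al., with one constraint, on instances that satisfy their exploration assumption. We then ask whether these are the only obstacles.

> ***Q2:** Does an efficient algorithm attain the lower bounds?*

One algorithm matches all of them. Our contributions are as follows.

1. **Lower bounds on the radius factor.** Section 3 shows that, for $\ell_1$ balls, every constant $K<(1+\gamma)/(1-\gamma)$ is NP-hard. It also gives the bound $\Omega(\min\{H,\sqrt{H\log(1/c)}\})$ for growing horizons and the bound $|\mathcal S|^{1-1/p-\varepsilon}$ for $p>1$.

2. **A matching algorithm.** Section 4 gives a polynomial-time algorithm that returns a stationary policy and has no residual error at radius $\beta/K$. It needs neither strong duality nor Slater's condition.

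3. **A separation from rectified updates.** Section 3.2 shows that no switching rule or step size gives RRPO a finite factor.

### 1.1 Related Work

**Hardness of constrained planning.** The closest lower bound is Proposition 3.7 of Kitamura et al. (2026). It concerns general finite $(s,a)$-rectangular sets, and the algorithm may not shrink the set. Gan and Mandal (2026) use gap 3SAT to prove additive inapproximability for stationary policies under state-wise value constraints. Our clause and literal gadget is of the same standard type. The new steps are the constructions that amplify such gaps to the optimal multiplicative factors.

**Norm-ball uncertainty and span constraints.** Norm-ball uncertainty is equivalent to a penalty on the dispersion of the value function (Derman et al., 2021; Kumar et al., 2023). For $p=1$ the penalty is the span. Fruit et al. (2018) study span-constrained planning with one reward. Chen et al. (2022) impose span constraints in constrained MDPs, at the cost of computational efficiency. We know of no earlier approximation threshold for these problems with several rewards.

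**Approximating the radius.** Measuring an approximation by a rescaling of the uncertainty set is standard in robust optimization (Ben-Tal and Nemirovski, 2002). Robust satisficing MDPs (Ruan et al., 2023) also fix a target and optimize robustness, but use soft constraints.

**Techniques.** Our linear program uses the product linearization of McCormick (1976). Its analysis reverses time to obtain a martingale, in the spirit of Lyons and Zheng (1988).

## 2 Preliminaries and Problem Formulation

### 2.1 Robust MDPs

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal S|\ge2$. We are given a nominal kernel $P_0$, an initial distribution $\mu$, a discount factor $\gamma\in(0,1)$, and rewards $r_0,\dots,r_I:\mathcal S\times\mathcal A\to[0,1]$. Write $H=1/(1-\gamma)$. As in Ma et al. (2025), policies are stationary and may be randomized.

Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. The $p$-norm uncertainty set of radius $\beta>0$ is

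$$
\mathcal P_\beta=\mathop{\times}_{(s,a)}\big\{P_0(\cdot|s,a)+u:\ \langle u,\mathbf 1\rangle=0,\ \|u\|_p\le\beta\big\}.
$$

Its members must be probability kernels. Moving mass $\beta/2$ between two states shows that $P_0(s'|s,a)\ge\beta/2$, and hence $\beta\le2/|\mathcal S|\le1$. For $p=1$, the total variation diameter is $c=\beta$.

Let $V_i^\pi$ be the **nominal** value function of $r_i$. Let $J_i(\pi,\beta)$ be the worst-case discounted return of $r_i$ from $\mu$ over $\mathcal P_\beta$. Define the seminorm

$$
\kappa_q(v)=\min_{\omega\in\mathbb R}\|v-\omega\mathbf 1\|_q .
$$

Then $\kappa_\infty(v)=(\max v-\min v)/2$ and $\kappa_\infty\le\kappa_q\le|\mathcal S|^{1/q}\kappa_\infty$.

**Lemma 2.1.** *For every policy $\pi$,*

$$
J_i(\pi,\beta)=V_i^\pi(\mu)-\gamma\beta H\,\kappa_q(V_i^\pi).\tag{1}
$$

*The robust and nominal Q-functions differ by a constant independent of $(s,a)$.*

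*Proof.* The robust value function is the unique fixed point of the robust Bellman operator (Iyengar, 2005). For $\mathcal P_\beta$, this operator is $v\mapsto r_i^\pi+\gamma P_0^\pi v-\gamma\beta\kappa_q(v)\mathbf 1$ (Kumar et al., 2023). Adding a constant does not change $\kappa_q$, so the fixed point is $V_i^\pi-\gamma\beta H\kappa_q(V_i^\pi)\mathbf 1$. Both claims follow. ∎

### 2.2 Robust Constrained MDPs and the Radius Factor

Given thresholds $d_1,\dots,d_I$, the problem is

$$
\mathrm{OPT}(\beta)=\max_\pi\ J_0(\pi,\beta)\quad\text{s.t.}\quad J_i(\pi,\beta)\ge d_i,\quad i=1,\dots,I.\tag{2}
$$

**Definition 2.2 (Radius factor).** An algorithm has *radius factor* $K\ge1$ if, for every feasible instance of (2) and every $\delta>0$, it returns a policy $\pi$ with

$$
J_0(\pi,\beta/K)\ge\mathrm{OPT}(\beta)-\delta,\qquad J_i(\pi,\beta/K)\ge d_i-\delta\quad(i=1,\dots,I).\tag{3}
$$

The factor may depend on the instance but not on $\delta$. The algorithm is *efficient* if it is deterministic and, for fixed $I$, runs in time polynomial in $H$, $1/\delta$ and the length of the rational input.

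The penalty in (1) is at most $cH^2/2$. Thus (3) implies an error of at most $\delta+cH^2/2$ at the full radius. Proposition 3.2 shows that a bound of the latter kind does not imply (3) for any $K$.

## 3 Efficient Algorithms Must Shrink the Radius

**Theorem 3.1.** *Suppose $\mathrm P\ne\mathrm{NP}$. The following statements hold with $I=1$.*

*(a) Let $p=1$ and fix a rational $\gamma\in(0,1)$. No efficient algorithm has a constant radius factor*

$$
K<\frac{1+\gamma}{1-\gamma}.
$$

*(b) Let $p=1$. There are absolute constants $c_0,C_0>0$ with the following property. Let $H(n)\to\infty$ be an integer function, computable in time polynomial in $n$, with $2\le H(n)\le n$. On the instances with $H=H(n)$ and $n^{-C_0}\le\beta\le1/n$ for some $n$, no efficient algorithm has radius factor*

$$
K=1+c_0\min\big\{H,\sqrt{H\ln(1/\beta)}\big\}.
$$

*(c) Fix $p\in(1,\infty]$, a rational $\gamma\in(0,1)$, and $\varepsilon_0\in(0,1/q)$. No efficient algorithm has radius factor $|\mathcal S|^{1/q-\varepsilon_0}$.*

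In all the hard instances, every kernel in $\mathcal P_\beta$ has entries at least $\beta$. They therefore satisfy the worst-case exploration assumption of Ma et al. (2025). We outline the constructions here and give the proof in Appendix A.

### 3.1 Construction of the Hard Instances

We make the objective and constraint rewards almost opposite. Their nominal values then cancel in $J_0+J_1$, leaving the dispersion penalty in (1) and a small shared cost, which we call the *fee*. The algorithm must keep both small.

**Fixed discount factor.** A policy with values in $[-1,1]$ can collect reward $1+\gamma$ by moving from a state of value $1$ to a state of value $-1$. It cannot do so twice in a row. A policy that does so many times in a row has value close to $(1+\gamma)/(1-\gamma)$. We let the policy color a graph and use the fee to force this move at states that match its coloring. A proper coloring never forces two consecutive moves, while a long monochromatic path forces many.

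**Growing horizon.** We place copies of a satisfiability gadget along a random walk with bias $\alpha$. An unsatisfiable formula forces a loss of order $\alpha$ per step, and hence $\alpha H$ in total. The fee weights grow by a factor $\exp(\mathcal O(\alpha^2H+1))$ along the walk. This permits $\alpha$ of order $\sqrt{\log(1/\beta)/H}$.

**Other norms.** We replicate states whose values all agree if the formula is satisfiable and split into two separated groups otherwise.

### 3.2 Analysis of Rectified Updates

RRPO, like CRPO (Xu et al., 2021), changes its policy only by natural policy gradient (NPG) steps

$$
\pi'(a|s)\propto\pi(a|s)\exp\big(\eta_t\,Q^\pi_{i_t}(s,a)\big).
$$

Here $Q_{i_t}^\pi$ is the robust Q-function of the reward selected at iteration $t$.

**Proposition 3.2.** *For every $\gamma\in(0,1)$ and $c\in(0,1]$, there is an instance with two states, two actions, $I=1$, $p=1$ and $\beta=c$ that has zero duality gap and the following property. Every policy $\pi$ reached from the uniform policy by exact NPG steps, with any indices and step sizes, satisfies*

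$$
\max\{\mathrm{OPT}(\beta)-J_0(\pi,\beta/K),\ d_1-J_1(\pi,\beta/K)\}\ge\frac{\Delta}{K}
$$

*for all $K\ge1$, where $\Delta=\dfrac{\gamma c}{4(1-\gamma)(1-\gamma+\gamma c)}$.*

*Proof.* Take states $\{1,2\}$, actions $\{0,1\}$ and uniform $\mu$. Under $P_0$, the state switches with probability $c/2$ regardless of the action. Set

$$
r_0(1,a)=\frac{1+a}2,\qquad r_0(2,a)=\frac a2,\qquad r_1=1-r_0,\qquad d_1=\frac H2 .
$$

Write $y_s=\pi(1|s)$. Then $V_0^\pi(1)-V_0^\pi(2)=(1+y_1-y_2)/(2(1-\gamma+\gamma c))$, and (1) gives

$$
\begin{aligned}
J_0(\pi,\beta/K)&=\tfrac H4(1+y_1+y_2)-\tfrac\Delta K(1+y_1-y_2),\\
J_1(\pi,\beta/K)&=\tfrac H4(3-y_1-y_2)-\tfrac\Delta K(1+y_1-y_2).
\end{aligned}
$$

The policy $(y_1,y_2)=(0,1)$ has $J_0=J_1=H/2$. Since $J_0+J_1\le H$ for all policies, $\mathrm{OPT}(\beta)=H/2$. Problem (2) is a feasible, bounded linear program in $(y_1,y_2)$, so its duality gap is zero.

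At both states, $Q_i^\pi(s,1)-Q_i^\pi(s,0)=(-1)^i/2$. Every NPG step therefore preserves $y_1=y_2$. Such policies have $J_0+J_1=H-2\Delta/K$ at radius $\beta/K$, which proves the claim. ∎

**Implications.** For $\gamma\ge1/2$, we have $\Delta=\Theta(\min\{cH^2,H\})$. A residual linear in $c$ thus occurs for RRPO even when strong duality holds. Taking $\delta<\Delta/K$ shows that RRPO has no finite radius factor.

## 4 Attaining the Optimal Radius Factor

### 4.1 Algorithm Design

By (1), we must control the range of each value function as well as its mean. We enumerate intervals $[l_i,u_i]$ intended to contain the entries of $V_i^\pi$. We then add variables that transport these values along the occupancy flow.

The variables are $x(s,a)\ge0$, $y_i(s,s')$ and $z_i(s)$ for $i=0,\dots,I$. Abbreviate

$$
x(s)=\sum_a x(s,a),\qquad \phi(s,s')=\sum_a x(s,a)P_0(s'|s,a),
$$

$$
\widehat J_i=H\sum_{s,a}x(s,a)r_i(s,a)-\frac{\gamma\beta H}2(u_i-l_i).
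$$

The linear program $\mathrm{LP}(l,u)$ maximizes $\widehat J_0$ subject to $\widehat J_i\ge d_i-\delta$ for $i\ge1$ and, for all $s,s'$ and all $i\ge0$,

$$
x(s)=(1-\gamma)\mu(s)+\gamma\sum_{s'}\phi(s',s),\tag{4}
$$

$$
\sum_a x(s,a)r_i(s,a)+\gamma\sum_{s'}y_i(s,s')=(1-\gamma)\mu(s)z_i(s)+\gamma\sum_{s'}y_i(s',s),\tag{5}
$$

$$
l_i\phi(s,s')\le y_i(s,s')\le u_i\phi(s,s'),\qquad l_i\le z_i(s)\le u_i.\tag{6}
$$

The intended solution has $y_i(s,s')=\phi(s,s')V_i^\pi(s')$ and $z_i=V_i^\pi$. The relaxation lets different predecessors of $s'$ disagree about its value.

**Algorithm 1.**

1. Let $\mathcal G$ be the set of integer multiples of $\delta/H$ in $[0,H+\delta/H]$.
2. Solve $\mathrm{LP}(l,u)$ for all $l\le u$ in $\mathcal G^{I+1}$.
3. Take a feasible solution with the largest $\widehat J_0$ and return $\pi(a|s)=x(s,a)/x(s)$.

### 4.2 Approximation Guarantees

Let $p_{\min}>0$ be any lower bound on the normalized discounted visitation probabilities under $P_0$, over all states and policies. Since $P_0\ge\beta/2$, the choice $p_{\min}=\gamma\beta/2$ is always valid.

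**Theorem 4.1.** *Algorithm 1 is efficient and has radius factor*

$$
K=|\mathcal S|^{1/q}\,\min\left\{\frac{1+\gamma}{1-\gamma},\ 1+\sqrt{2\gamma H\ln\frac e{p_{\min}}}\right\}.
$$

**Remark 4.2.** The first term adds up the disagreements along a trajectory in the worst case. The second uses cancellation: conditional on the state being entered, the disagreement has mean zero. The proof is in Appendix B.

### 4.3 Discussion

Theorems 3.1 and 4.1 give the following best efficient factors, assuming $\mathrm P\ne\mathrm{NP}$.

| Setting | Best radius factor | Precision |
|---|---|---|
| $p=1$, fixed $\gamma$ | $(1+\gamma)/(1-\gamma)$ | exact |
| $p=1$, growing $H$ as in Theorem 3.1(b) | $\min\{H,\sqrt{H\ln(1/c)}\}$ | up to absolute constants |
| $p>1$, fixed $\gamma$ | $\lvert\mathcal S\rvert^{1-1/p}$ | exact exponent |

The choice of norm matters. With $\ell_1$ balls, a fraction of the radius independent of the state space can be certified. With the Euclidean balls used in the experiments of Ma et al., the worst-case fraction is about $|\mathcal S|^{-1/2}$.

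**Balls that reach the boundary.** The $p$-norm model keeps each ball inside the simplex, which limits its radius. One could instead intersect a larger $\ell_1$ ball with the simplex. In that model the positive result fails, as we prove in Appendix C.

**Proposition 4.3.** *Consider the rectangular sets $\{P\in\Delta(\mathcal S):d_{\mathrm{TV}}(P,P_0(\cdot|s,a))\le t\}$ with arbitrary $P_0$. There is an absolute constant $t>0$ such that, for every fixed rational $\gamma\in(0,1)$ and integer $k\ge1$, no efficient algorithm has radius factor $|\mathcal S|^k$ unless $\mathrm P=\mathrm{NP}$. This holds with $I=1$.*

## 5 Conclusion

For $p$-norm uncertainty, the residual error in robust constrained RL can be exchanged for a smaller certified radius. For $\ell_1$ balls at a fixed discount factor, exactly a $(1-\gamma)/(1+\gamma)$ fraction of the radius can be retained efficiently in the worst case, unless $\mathrm P=\mathrm{NP}$. Our results concern stationary policies and a known nominal model. The running time of our algorithm is exponential in the number of constraints, and we have not addressed learning from samples.

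## Appendix A Proof of Theorem 3.1

We use two published hardness results.

- **Coloring** (Lund and Yannakakis, 1994). Unless $\mathrm P=\mathrm{NP}$, there is no constant $D$ for which every graph $G$ can be properly colored with at most $D\chi(G)$ colors in polynomial time.
- **Gap 3SAT-5** (Feige, 1998). Consider formulas in which each clause contains three distinct variables and each variable occurs in exactly five clauses. For some rational $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those for which every assignment violates at least an $\eta$ fraction of the clauses. We call the latter *$\eta$-unsatisfiable*.

State-dependent action sets can be made equal by duplicating actions. When a reduction runs an algorithm on an instance that may be infeasible, we stop it at its polynomial time bound and replace any invalid output by the uniform policy.

### A.1 Supporting Lemmas

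A *base instance* is an ordinary MDP with $N$ states, discount factor $\gamma$ and initial distribution $\nu$. It has two rewards: a *signal* $h$ with $|h|\le2$, and a *fee* $f$ with $|f|\le F$. Their value functions under a policy $\sigma$ are $W_h^\sigma$ and $W_f^\sigma$. For a pair of policies $\pi=(\pi^+,\pi^-)$, define

$$
X^\pi=\big(W_h^{\pi^+},-W_h^{\pi^-}\big)\in\mathbb R^{2N},\qquad
\Phi^\pi=\tfrac12\big(W_f^{\pi^+}(\nu)+W_f^{\pi^-}(\nu)\big).
$$

A *sink* is an absorbing state with zero rewards. All rewards not specified below are zero.

**Lemma A.1 (Embedding).** *Take a base instance and rationals $B\in[1,2N]$, $\tau>0$ and $\varepsilon\in(0,1]$. In polynomial time, one can construct a tolerance $\delta$ and an instance of (2) with $I=1$ and $2N$ states, whose policies are pairs of base policies, such that:*

1. *$P_0\ge2\beta$ and $\beta\le1/N$. Both $1/\beta$ and $1/\delta$ are bounded by a fixed polynomial in $N,H,F,1/\tau,1/\varepsilon,1/\gamma$.*
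2. *Suppose a base policy $\sigma$ has $\kappa_q(X^{(\sigma,\sigma)})\le B$ and $W_f^\sigma(\nu)\le\varepsilon\tau$. Then the instance is feasible, and for every $K\ge1$, every $\pi$ satisfying (3) obeys*

$$
\frac{\Phi^\pi}\tau+\frac{\kappa_q(X^\pi)}{KB}\le1+4\varepsilon.\tag{7}
$$

*Proof.* Take two disjoint copies of the base instance, with combined kernel $\bar P$. Let $\mu$ equal $\nu/2$ on each copy. Let $\bar h$ equal $h$ on the first copy and $-h$ on the second, and use $f$ on both. Set

$$
\theta=\frac{\varepsilon}{16NH^2(1+F/\tau)},\qquad \beta=\frac\theta{4N},\qquad Z=\gamma\beta HB,\qquad\lambda=\frac Z\tau,
$$

$$
P_0=(1-\theta)\bar P+\frac\theta{2N},\qquad r_i=(-1)^i\bar h-\lambda f,\qquad d_1=-(1+2\varepsilon)Z,\qquad\delta=\varepsilon Z .
$$

Item 1 is immediate, and it ensures that $\mathcal P_\beta$ consists of probability kernels.

Let $\widetilde X$ and $\widetilde Y$ be the values of $\bar h$ and $f$ under $P_0$ and $\pi$. For a reward bounded by $R$ in absolute value, the resolvent identity shows that replacing $\bar P$ by $P_0$ changes each value by at most $2\theta H^2R$. Since $\kappa_q(v)\le2N\|v\|_\infty$, we obtain

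$$
\kappa_q(\widetilde X-X^\pi)\le\frac\varepsilon2,\qquad
|\widetilde Y(\mu)-\Phi^\pi|\le\frac{\varepsilon\tau}8,\qquad
\kappa_q(\lambda\widetilde Y)\le2N\lambda HF\le\frac{\varepsilon B}{32}.
$$

Substituting into (1) gives, for $i=0,1$ and $K\ge1$,

$$
\left|\frac{J_i(\pi,\beta/K)}Z-\left((-1)^i\frac{\widetilde X(\mu)}Z-\frac{\Phi^\pi}\tau-\frac{\kappa_q(X^\pi)}{KB}\right)\right|\le\varepsilon.\tag{8}
$$

For $\pi=(\sigma,\sigma)$, exchanging the copies preserves $P_0$, $\mu$ and $\pi$, and negates $\bar h$. Hence $\widetilde X(\mu)=0$. By (8) with $K=1$, both robust returns of this policy are at least $d_1$. The instance is therefore feasible, and $\mathrm{OPT}(\beta)\ge d_1$.

Any $\pi$ satisfying (3) thus has $J_i(\pi,\beta/K)\ge-(1+3\varepsilon)Z$ for both $i$. Averaging (8) over $i$ cancels $\widetilde X(\mu)$ and proves (7).

Finally, $\lambda F\le1$, so $|r_i|\le3$. Replacing $(r_i,d_1,\delta)$ by $((r_i+3)/6,\ (d_1+3H)/6,\ \delta/6)$ gives an equivalent instance with rewards in $[0,1]$. ∎

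**The formula gadget.** Take a 3SAT-5 formula with $n$ variables and $n'=5n/3$ clauses. The gadget has a state for each variable, clause and literal.

- At a variable state, the action selects one of its two literals and moves there.
- At a clause state, the action selects one of its three literals and moves there.
- At a literal state, the action is a bit $y\in\{0,1\}$, after which the process exits.

Entering on the *variable side* or *clause side* means moving to a uniformly random state of that type. For a given policy, let $A$ be the expectation of $y$ after entering on the variable side. Let $C$ be the expectation of $1-y$ after entering on the clause side.

**Lemma A.2.** *If the formula is satisfiable, some deterministic policy has $A=C=0$. If it is $\eta$-unsatisfiable, every policy has $A+C\ge\eta/3$.*

*Proof.* Given a satisfying assignment, let $y$ be the truth value of each literal. Let each variable select its false literal and each clause select a true literal. Then $A=C=0$.

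For the second claim, $A+C$ is affine in the action distribution at each state separately. Its minimum is therefore attained by a deterministic policy. Define an assignment by making the literal selected by each variable false.

A violated clause selects a literal that is also selected by its variable. If this literal has $y=0$, the clause is counted in $n'C$. If it has $y=1$, the variable is counted in $nA$. Each variable occurs in five clauses, so

$$
\eta n'\le n'C+5nA=n'(C+3A).\qquad∎
$$

In Sections A.3 and A.4, the signal is $\gamma$ at clause states and $-y$ at literal states. The expected discounted signal during one two-step visit is then $-\gamma A$ from the variable side and $\gamma C$ from the clause side.

### A.2 Proof of Part (a)

Put $K_*=(1+\gamma)/(1-\gamma)$, and suppose an efficient algorithm has constant factor $K<K_*$. Choose a rational $\varepsilon\in(0,1/4)$ and an integer $D\ge2$ with

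$$
K(1+4\varepsilon)<K_*(1-4\varepsilon),\qquad\gamma^D\le\varepsilon.
$$

Given a $k$-colorable graph on $\{1,\dots,n\}$, where $k\le n$, we will find a proper coloring with at most $Dk$ colors.

**1. Construction.** An *increasing path* is a path in the graph whose vertices appear in increasing order. For every color $b\in\{1,\dots,k\}$ and every increasing path $(v_1,\dots,v_D)$, create a *track* of $D$ new states, called *cells*. Its $j$-th cell has depth $j$ and label $(v_j,b)$.

Add a sink and a terminal state. The terminal state has signal $-1$ and moves to the sink. A cell of depth $j$ has two actions:

- *go* has signal $1+\gamma$ and moves to the next cell, or to the terminal state if $j=D$;
- *stop* has signal $-1$ and fee $\zeta^j$, and moves to the sink.

Here

$$
M=Dkn^D,\qquad\zeta=\frac{\gamma\varepsilon^2}{4DnkM},
$$

so $M$ bounds the number of cells.

Add a *selector* state for each vertex $v$, whose actions are the $k$ colors. Action $b$ moves to each depth-$j$ cell labeled $(v,b)$ with probability $\zeta^{D-j}/M$. The remaining probability goes to the sink. Let $\nu$ be uniform on the selectors.

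Apply Lemma A.1 with $F=B=1$ and $\tau=\zeta^{D+1}/\varepsilon$. Since $D$ is constant, the instance size and $1/\delta$ are polynomial in $n$.

**2. A proper coloring gives a good policy.** Fix a proper $k$-coloring. Let $\sigma$ choose each vertex's color at its selector, and choose *go* exactly at the cells whose labels agree with the coloring.

No two consecutive cells choose *go*. Cells that stop have signal value $-1$, as does the terminal state. Cells that go therefore have signal value $(1+\gamma)-\gamma=1$. It follows that $\|W_h^\sigma\|_\infty\le1$.

A trajectory entering a depth-$j$ cell from a selector goes once and then pays at most $\zeta^{j+1}$. Hence

$$
W_f^\sigma(\nu)\le\sum_{\text{cells}}\frac{\zeta^{D-j}}M\,\zeta^{j+1}\le\zeta^{D+1}=\varepsilon\tau.
$$

So the algorithm's output $\pi$ satisfies (7). Fees are nonnegative, which gives

$$
\kappa_\infty(X^\pi)\le K(1+4\varepsilon),\qquad W_f^{\pi^\pm}(\nu)\le4\tau.\tag{9}
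$$

**3. Decoding the output.** Fix one of the policies $\pi^\pm$. Color each vertex $v$ with a most likely action $b(v)$ at its selector. This action has probability at least $1/k$.

Suppose a depth-$j$ cell labeled $(v,b(v))$ stops with probability $t$. Trajectories that reach it directly from the selector contribute at least

$$
\frac1n\cdot\frac1k\cdot\frac{\zeta^{D-j}}M\cdot\gamma t\zeta^j
$$

to the expected fee. By (9), $t\le4\zeta nkM/(\gamma\varepsilon)=\varepsilon/D$.

Now suppose this coloring has a monochromatic increasing path with $D$ vertices. From the first cell of the corresponding track, the policy goes $D$ times with probability at least $1-\varepsilon$. Its signal return is then

$$
K_*(1-\gamma^D)-\gamma^D\ge K_*(1-2\varepsilon).
$$

Every other trajectory from that cell has return at least $-1$. The value of the cell is therefore at least

$$
(1-\varepsilon)K_*(1-2\varepsilon)-\varepsilon\ge K_*(1-4\varepsilon).
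$$

If this happened for both $\pi^+$ and $\pi^-$, then $X^\pi$ would have one entry at least $K_*(1-4\varepsilon)$ and another at most $-K_*(1-4\varepsilon)$. That contradicts (9). Hence one of the two colorings has no such path.

**4. Recovering a proper coloring.** We use the classical Gallai–Roy argument. Recolor $v$ with the pair consisting of $b(v)$ and the number of vertices in a longest monochromatic increasing path ending at $v$. The second coordinate strictly increases along every monochromatic edge, from its smaller endpoint to its larger one. The new coloring is therefore proper, and it uses at most $Dk$ colors.

Run this procedure for all $k\le n$ and keep the best proper coloring found. It uses at most $D\chi(G)$ colors, so $\mathrm P=\mathrm{NP}$. ∎

### A.3 Proof of Part (b)

Take a 3SAT-5 formula with $n$ variables, where $n$ is sufficiently large. Let $H=H(n)$, so that $\gamma\ge1/2$. Set

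$$
\ell=\lceil\log_2n\rceil,\qquad
\alpha=\frac1{\max\{2,\lceil\sqrt{H/\ell}\rceil\}},\qquad
L=\lceil\alpha H\rceil.
$$

Then

$$
\alpha\le\tfrac12,\qquad\alpha^2H\le\ell,\qquad\alpha H\ge\tfrac12\min\{H,\sqrt{H\ell}\}.\tag{10}
$$

In particular, $L\ge2$ for large $n$. Write $\rho_\uparrow=(1-\alpha)/2$, $\rho_\downarrow=(1+\alpha)/2$ and $z=\rho_\uparrow/\rho_\downarrow$.

**1. Construction.** Take a sink and $L$ copies of the formula gadget. On leaving gadget $j$, the process enters gadget $j+1$ on the variable side with probability $\rho_\uparrow$. It enters gadget $j-1$ on the clause side with probability $\rho_\downarrow$. At the endpoints we make two changes.

- At $j=L$, the upward move instead enters gadget $L$ on the clause side.
- At $j=1$, the downward probability is split. Mass $\rho_\uparrow$ enters gadget $1$ on the variable side, and mass $\alpha$ goes to the sink.

Successive entries $(j,\mathrm{var})$ and $(j,\mathrm{cl})$ form a chain with a substochastic transition matrix $R$ that does not depend on the policy. Consider a reward whose expected discounted totals during one visit form a vector $g$. Its entry values $w$ satisfy $w=g+\gamma^2Rw$. Thus, for every row vector $m$,

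$$
(m-\gamma^2mR)\,w=mg.\tag{11}
$$

**2. Two flows.** Define

$$
\begin{aligned}
m(j,\mathrm{var})&=\rho_\uparrow,& m(j,\mathrm{cl})&=\rho_\downarrow,\\
m'(j,\mathrm{var})&=z^j\rho_\downarrow,& m'(j,\mathrm{cl})&=z^j\rho_\uparrow .
\end{aligned}
$$

They give gadget $j$ total mass $1$ and $z^j$, respectively. Using $z\rho_\downarrow=\rho_\uparrow$, direct substitution shows that:

- $m-mR$ equals $\alpha$ at $(L,\mathrm{cl})$ and is zero elsewhere;
- $m'-m'R$ equals $z\alpha$ at $(1,\mathrm{var})$ and is zero elsewhere.

We can therefore write

$$
m-\gamma^2mR=T\xi,\qquad m'-\gamma^2m'R=T'\nu,
$$

where $\xi$ and $\nu$ are probability distributions on entries, and hence on states. We have $0<T'\le L$ and

$$
L/H\le T=(1-\gamma^2)L+\gamma^2\alpha\le3L/H .
$$

Use $\nu$ as the initial distribution. On gadget $j$, set the fee to $f=-(T'/T)z^{-j}h$. Since $z^{-1}\le e^{3\alpha}$, (10) gives

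$$
|f|\le F:=Hz^{-L}\le He^{3\ell+2}=n^{\mathcal O(1)}.
$$

**3. Evaluating the gap.** For a policy $\sigma$, let $A_j$ and $C_j$ be its quantities in gadget $j$. Applying (11) to each flow gives

$$
T\,W_h^\sigma(\xi)=\gamma\sum_j(\rho_\downarrow C_j-\rho_\uparrow A_j),\qquad
T\,W_f^\sigma(\nu)=\gamma\sum_j(\rho_\downarrow A_j-\rho_\uparrow C_j).
$$

Adding these identities, we get

$$
W_h^\sigma(\xi)+W_f^\sigma(\nu)=\frac{\gamma\alpha}T\sum_{j=1}^L(A_j+C_j).
$$

If the formula is $\eta$-unsatisfiable, Lemma A.2 bounds the right side below by $\Gamma:=\eta\alpha H/18$. Also,

$$
\tfrac12\big(W_h^{\pi^+}(\xi)+W_h^{\pi^-}(\xi)\big)\le\tfrac12(\max X^\pi-\min X^\pi)=\kappa_\infty(X^\pi).
$$

In this case, every pair $\pi$ therefore satisfies

$$
\kappa_\infty(X^\pi)+\Phi^\pi\ge\Gamma.\tag{12}
$$

If the formula is satisfiable, use the policy of Lemma A.2 in every gadget. Then $W_f^\sigma(\nu)=0$. The signal values are $0$ or $-1$ at literals and zero elsewhere, so $\kappa_\infty(X^{(\sigma,\sigma)})\le1$.

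**4. Deciding the formula.** Apply Lemma A.1 with $B=1$, $\tau=\Gamma/2$ and $\varepsilon=1/8$. All its parameters are polynomially bounded in $n$, and $N\ge n$. Hence $1/\delta=n^{\mathcal O(1)}$ and $n^{-C_0}\le\beta\le1/n$ for an absolute constant $C_0\ge1$.

Set $c_0=\eta/(144\sqrt{C_0})$. By (10), and since $\Gamma\to\infty$, the factor in part (b) satisfies

$$
K\le1+2c_0\sqrt{C_0}\,\alpha H=1+\Gamma/4\le\tau
$$

for large $n$. On a satisfiable formula, (7) then shows that the output has

$$
\kappa_\infty(X^\pi)+\Phi^\pi\le\tfrac32\tau<\Gamma .
$$

The left side is computable in polynomial time. Together with (12), this decides Gap 3SAT-5. ∎

### A.4 Proof of Part (c)

Use one formula gadget that exits to a sink. Let $M=n^{\lceil2/\varepsilon_0\rceil}$. Add $M$ states that enter the gadget on the variable side and $M$ states that enter it on the clause side. Their signal values are $-\gamma^2A$ and $\gamma^2C$, respectively. Set $f=0$ and put $\nu$ on the sink. Apply Lemma A.1 with $B=4n$, $F=\tau=1$ and $\varepsilon=1/4$. The resulting instance has $|\mathcal S|\le16M$.

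Suppose the formula is satisfiable. Under the policy $\sigma$ of Lemma A.2, the vector $X^{(\sigma,\sigma)}$ is supported on the $4n$ literal states and has entries in $[-1,1]$. Thus $\kappa_q(X^{(\sigma,\sigma)})\le B$. By (7), the output satisfies $\kappa_q(X^\pi)\le8nK$.

Let $A$ and $C$ be the quantities of $\pi^+$. Every real number is at distance at least $\gamma^2(A+C)/2$ from one of $-\gamma^2A$ and $\gamma^2C$. Hence

$$
\kappa_q(X^\pi)\ge M^{1/q}\gamma^2(A+C)/2.
$$

Since $K\le16M^{1/q-\varepsilon_0}$, for large $n$ we obtain

$$
A+C\le\frac{256\,n}{\gamma^2M^{\varepsilon_0}}\le\frac{256}{\gamma^2n}<\frac\eta3.
$$

By Lemma A.2, no policy has this property when the formula is $\eta$-unsatisfiable. This decides Gap 3SAT-5. ∎

## Appendix B Proof of Theorem 4.1

### B.1 Supporting Lemma

Put $\Lambda=\ln(e/p_{\min})$ and

$$
K_1=1+\min\{2\gamma H,\sqrt{2\gamma H\Lambda}\}.
$$

Since $1+2\gamma H=(1+\gamma)/(1-\gamma)$, the claimed factor is $K=|\mathcal S|^{1/q}K_1$.

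**Lemma B.1.** *Suppose $x\ge0$, $y$ and $z$ satisfy (4)–(6), and let $\pi(a|s)=x(s,a)/x(s)$. Then, for every $i$,*

$$
V_i^\pi(\mu)=H\sum_{s,a}x(s,a)r_i(s,a),\qquad\kappa_\infty(V_i^\pi)\le K_1\frac{u_i-l_i}2 .
$$

*Proof.* By (4), $x$ is the normalized occupancy measure of $\pi$ (Altman, 1999). This proves the first identity. It also gives $\sum_sx(s)=1$, $x(s)\ge p_{\min}$ and $\phi(s,s')=x(s)P_0^\pi(s,s')>0$.

Drop the index $i$ and put $B=u-l$. Define

$$
g(s,s')=\frac{y(s,s')}{\phi(s,s')},\qquad
v(s')=\frac{(1-\gamma)\mu(s')z(s')+\gamma\sum_s\phi(s,s')g(s,s')}{x(s')}.\tag{13}
$$

By (4) and (6), $v(s')$ is a convex combination of numbers in $[l,u]$. Dividing (5) by $x(s)$ gives

$$
v(s)=r^\pi(s)+\gamma\sum_{s'}P_0^\pi(s,s')g(s,s').
$$

Let $\psi(s,s')=v(s')-g(s,s')$ and $w=V^\pi-v$. Subtracting the last identity from the Bellman equation and iterating yields

$$
w(s)=\mathbb E_s\sum_{t\ge1}\gamma^t\psi(s_{t-1},s_t),\tag{14}
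$$

where the chain starts at $s_0=s$ and follows $P_0^\pi$. Since $|\psi|\le B$,

$$
|w(s)|\le\gamma HB.\tag{15}
$$

For the second bound we may assume $B>0$. Fix $s'$. Consider the random variable that equals $v(s')-z(s')$ with probability $(1-\gamma)\mu(s')/x(s')$, and equals $\psi(s,s')$ with probability $\gamma\phi(s,s')/x(s')$ for each $s$. It has mean zero by (13), and it lies in an interval of length $B$. Apply Hoeffding's lemma and drop the nonnegative term for the first outcome. For every $\lambda\in\mathbb R$, this gives

$$
\sum_sx(s)\,\gamma P_0^\pi(s,s')\,e^{\lambda\psi(s,s')}\le e^{\lambda^2B^2/8}\,x(s').
$$

In other words, the nonnegative matrix $M(s,s')=\gamma P_0^\pi(s,s')e^{\lambda\psi(s,s')}$ satisfies $x^\top M\le e^{\lambda^2B^2/8}x^\top$. Writing $\Psi_t=\sum_{j=1}^t\psi(s_{j-1},s_j)$, we get

$$
x(s)\,\gamma^t\,\mathbb E_se^{\lambda\Psi_t}=x(s)(M^t\mathbf 1)(s)\le x^\top M^t\mathbf 1\le e^{t\lambda^2B^2/8}.
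$$

By Jensen's inequality,

$$
\lambda\,\mathbb E_s\Psi_t\le\ln\frac1{p_{\min}}+t\ln\frac1\gamma+\frac{t\lambda^2B^2}8 .
$$

Average over $t\ge0$ with weights $(1-\gamma)\gamma^t$. By (14), the left side becomes $\lambda w(s)$. The mean of $t$ is $\gamma H$, and $\gamma H\ln(1/\gamma)\le1$. Hence

$$
\lambda w(s)\le\Lambda+\gamma H\lambda^2B^2/8 .
$$

Taking $\lambda=4w(s)/(\gamma HB^2)$ gives

$$
|w(s)|\le B\sqrt{\gamma H\Lambda/2}.\tag{16}
$$

Finally, $\kappa_\infty(V^\pi)\le B/2+\|w\|_\infty$. Combining this with (15) and (16) proves the lemma. ∎

### B.2 Proof of the Theorem

The algorithm solves at most $(H^2/\delta+2)^{2(I+1)}$ linear programs of polynomial size, so it is efficient.

Let $\pi^*$ be optimal for (2). It exists by compactness and the continuity of (1). Round the minimum of $V_i^{\pi^*}$ down and its maximum up to points $l_i,u_i\in\mathcal G$. Then

$$
(u_i-l_i)/2\le\kappa_q(V_i^{\pi^*})+\delta/H.
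$$

Let $x$ be the occupancy measure of $\pi^*$. Set $y_i(s,s')=\phi(s,s')V_i^{\pi^*}(s')$ and $z_i=V_i^{\pi^*}$. Conditions (4) and (6) hold, and both sides of (5) equal $x(s)V_i^{\pi^*}(s)$. Since $\gamma\beta\le1$, equation (1) gives $\widehat J_i\ge J_i(\pi^*,\beta)-\delta$. This solution is therefore feasible.

It follows that the solution selected by the algorithm has $\widehat J_0\ge\mathrm{OPT}(\beta)-\delta$ and $\widehat J_i\ge d_i-\delta$ for $i\ge1$. For its policy $\pi$ and its intervals, Lemma B.1 gives

$$
\kappa_q(V_i^\pi)\le|\mathcal S|^{1/q}\kappa_\infty(V_i^\pi)\le K(u_i-l_i)/2.
$$

By (1),

$$
J_i(\pi,\beta/K)\ge V_i^\pi(\mu)-\frac{\gamma\beta H}2(u_i-l_i)=\widehat J_i
$$

for every $i$. This proves (3). ∎

## Appendix C Proof of Proposition 4.3

Let $t=\eta/24$ and $K=|\mathcal S|^k$. The nominal MDP consists of one formula gadget that exits to a sink, and two states $s_{\mathrm{var}}$ and $s_{\mathrm{cl}}$ that enter its two sides. The initial state is the sink. The nonzero rewards are as follows:

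- $r_0=y$ at literals, and $r_0=-\gamma^2(1-t)^2$ at $s_{\mathrm{cl}}$;
- $r_1=1-y$ at literals, and $r_1=-\gamma^2(1-t)^2$ at $s_{\mathrm{var}}$.

Set $d_1=0$ and $\delta=\gamma^3\eta t/(24K)$. An affine rescaling as in Lemma A.1 puts the rewards in $[0,1]$.

Suppose the formula is satisfiable, and use the policy of Lemma A.2. Let $U$ equal $y$ at literals, $\gamma(1-t)$ at clauses, and zero elsewhere. The adversary must leave mass at least $1-t$ on the support of each nominal transition. Since $U\ge0$, the robust Bellman operator $\mathcal T$ of $r_0$ satisfies $\mathcal TU\ge U$. By monotonicity, the robust value is at least $U\ge0$. The same argument applies to $r_1$, with $1-y$ and the variable states. The instance is therefore feasible, and its optimum is nonnegative.

Now take any policy with $A+C\ge\eta/3$. Its nominal values satisfy

$$
V_0^\pi(s_{\mathrm{cl}})+V_1^\pi(s_{\mathrm{var}})=\gamma^2\big(2-A-C-2(1-t)^2\big)\le\gamma^2(4t-\eta/3)=-\gamma^2\eta/6.
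$$

One of these two values is at most $-\gamma^2\eta/12$. Let the adversary move mass $t/K$ from the sink's self-loop to that state, leaving all other transitions nominal. Every excursion from the sink then has expected discounted return at most $-\gamma^2\eta/12$ for the corresponding reward. Counting only an excursion that starts at the first transition, the return from the sink is at most $-\gamma^3\eta t/(12K)=-2\delta$. The policy therefore violates (3).

On a satisfiable formula, the output must consequently have $A+C<\eta/3$. By Lemma A.2, this decides Gap 3SAT-5. ∎
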